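\documentclass[12pt]{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Off-Policy Evaluation with Unknown Strategic Costs:\\
$d$ Recommendations Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who has used only one policy wants to know how another would perform once it is published and agents adapt to it. We show that this can be learned without a parametric cost model, by choosing which truthful recommendations to give to rejected applicants. Each agent is seen once and measures changes to $d$ features in a private norm, which may be nonsmooth and arbitrarily correlated with the agent's outcomes. Provided the norms have bounded distortion, $d$ recommendations per agent identify the values of all single-index policies and all classifiers with a convex acceptance region. With $d-1$ recommendations, even the acceptance rate of a linear classifier is unidentified. This remains true for quadratic costs and for a decision maker who can change its policy at will. For unions of $m$ convex regions, the exact number is $md$. For smooth norms, we give a signed importance-weighting estimator for linear classifiers with error $O(n^{-1/(d+1)})$, which is minimax optimal whenever a positive fraction of logged choices is random. For matrix-valued costs, $d$ recommendations identify every policy and evaluate smooth ones at rate $n^{-1/2}$.
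\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) uses the records of one policy to assess another. When the people subject to a policy can change their features, these records omit something essential. A bank that starts to reward savings instead of income needs to know who can raise their savings cheaply, and its old policy may never have given anyone a reason to try.

Strategic classification usually resolves this by taking the cost of changing features as known \citep{hardt2016}. Methods for unknown costs deploy a sequence of policies \citep{dong2018,perdomo2020,munro2025} or guard against the worst cost in a given set \citep{rosenfeld2024}. \citet{vo2026ope} proposed another route. Under \emph{local information disclosure}, the decision maker (DM) keeps its policy private, records an applicant's features, and answers a rejection with $k$ recommended changes and their true acceptance probabilities. The applicant's choice is evidence about their cost. Those authors obtain consistent OPE when each cost is a known function multiplied by a log-normal scalar. They leave open the case of costs $z^\top\Lambda z$ with a random matrix $\Lambda$, in which agents disagree about which changes are easy.

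We ask how far local disclosure can go. \emph{Can short lists of recommendations, given under one fixed policy, reveal how a population with unknown costs would respond to a different policy that is fully public? If so, how long must the lists be?} There is reason for doubt. A public policy offers a continuum of options, the cost of an agent is an infinite-dimensional object, and we see each agent choose once among a few options. Indeed, we will see that no fixed list length identifies the distribution of costs. Nevertheless, the response to the usual policies is identified, and the required length is exactly the number $d$ of modifiable features.

Our contributions are as follows:
\begin{itemize}
\item We prove that $d$ recommendations identify all single-index policies and convex classifiers when each agent has their own unknown norm, and that $md$ identify unions of $m$ convex regions (Theorem~\ref{thm:id}). The disclosure rule does not depend on the target.
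\item We prove that neither number can be lowered, even by adaptive experiments with arbitrary policies (Theorem~\ref{thm:nonid}).
\item We solve the matrix-cost problem of \citet{vo2026ope} for continuous features, with no parametric assumption on the law of $\Lambda$ (Theorem~\ref{thm:matrix}).
\item For smooth norms and linear classifiers, we construct an estimator that fits no cost model, and we determine the minimax rate when logged choices are noisy (Theorem~\ref{thm:rate}).
\end{itemize}
The appendices contain the proofs.

\section{Strategic OPE with Unknown Norms}

\subsection{Problem Formulation}

We use the interaction of \citet{vo2026ope}, with $d\ge2$ continuous modifiable features. The DM observes an agent's features before any adaptation. We condition on them and take them as the origin, so that $z\in\R^d$ denotes a \emph{move}. A policy $\pi:\R^d\to[0,1]$ gives the probability of acceptance after each move.

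\textbf{Costs.} An agent pays $N(z)^q$ for the move $z$. The exponent $q>1$ is known, and $N$ is a norm known only to the agent. The \emph{distortion} of $N$ is $\max_{|u|=1}N(u)/\min_{|u|=1}N(u)$, where $|\cdot|$ is the Euclidean norm.

\begin{assumption}[Bounded distortion]\label{as:norm}
For some finite $\kappa$, which the DM need not know, the distortion of $N$ is at most $\kappa$ almost surely.
\end{assumption}

The scale of $N$ is unrestricted. The population may mix weighted $\ell_p$ norms, polyhedral norms, and norms with no finite description. We speak of \emph{matrix costs} when $N(z)^2=z^\top\Lambda z$ with $\Lambda\succ0$.

\textbf{Outcomes.} After a move $z$ and a final decision $T\in\{0,1\}$, the DM observes $Y=\mu(z,T)+\xi_T$. The function $\mu$ is bounded and known, while $\xi_0,\xi_1\in[-1,1]$ are specific to the agent. The case $\mu=0$ is pure gaming: a move affects whether a loan is granted but not whether it is repaid. The types $(N,\xi_0,\xi_1)$ are i.i.d.\ from an unknown \emph{population}. Their components may be dependent in any way, so adaptation and outcomes are confounded.

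\textbf{Logged interaction.} The DM uses a single logging policy $\pi_0$.

\begin{assumption}[Logging policy]\label{as:log}
The policy $\pi_0$ is continuous, $p_0:=\pi_0(0)\in(0,1)$, and $\pi_0$ is differentiable at $0$ with $\nabla\pi_0(0)\ne0$.
\end{assumption}

Every nonconstant logistic policy qualifies. An applicant first receives a decision $T^b\sim\mathrm{Bernoulli}(p_0)$. If $T^b=1$, then $z=0$ and $T=1$. Otherwise the DM shows a \emph{menu} of at most $k$ moves $z_j$ with their true probabilities $\pi_0(z_j)$. The agent maximizes $\pi_0(z)-N(z)^q$ over $\{0,z_1,\dots,z_k\}$. An agent who stays has $T=0$, and one who moves to $z$ has $T\sim\mathrm{Bernoulli}(\pi_0(z))$. The log contains $T^b$, the menu, $z$, $T$ and $Y$. Throughout, ties go to the cheapest move, then to the shortest, and then to the lexicographically first.

\textbf{Target.} The target policy $\pi$ is upper semicontinuous and will be published. Agents then choose $z^*\in\argmax_{z\in\R^d}\{\pi(z)-N(z)^q\}$, and the policy value is
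\begin{equation}\label{eq:value}
V(\pi)=\E\big[\pi(z^*)\big(\mu(z^*,1)+\xi_1\big)+\big(1-\pi(z^*)\big)\big(\mu(z^*,0)+\xi_0\big)\big].
\end{equation}
For $\mu=0$, $\xi_0=0$ and $\xi_1=1$, this is the \emph{acceptance rate}. A quantity is \emph{identified} if it agrees on any two admissible populations whose logs have the same distribution.

A \emph{single-index policy} is $\pi(z)=\ell(w\cdot z)$, with $|w|=1$ and a nondecreasing, right-continuous link $\ell$. Logistic policies and linear classifiers are of this form. A \emph{convex classifier} is the indicator of a closed convex set, such as a conjunction of eligibility requirements.

\subsection{Recommendations as Probes}

The DM cannot change the acceptance probability of a move, but it can choose how large a move to recommend. This turns a recommendation into a membership query to the agent's unit ball.

\begin{lemma}[Probes]\label{lem:probe}
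Under Assumption~\ref{as:log}, for each $y$ with $\nabla\pi_0(0)\cdot y\neq0$ there is a move $R(y)$, depending only on $y$, $\pi_0$ and $q$, such that an agent strictly prefers $R(y)$ to staying if and only if $N(y)<1$.
\end{lemma}

To \emph{probe} $y_1,\dots,y_k$ is to record these points and recommend $R(y_1),\dots,R(y_k)$. The agent then stays exactly when $N(y_j)\ge1$ for every $j$. The \emph{Gaussian design of size $k$} probes $k$ independent standard Gaussian points.

\subsection{Identifying the Policy Value}

\begin{theorem}[Sufficiency]\label{thm:id}
Under Assumptions~\ref{as:norm} and~\ref{as:log}, the Gaussian design of size $d$ identifies the law of $z^*$ and the value $V(\pi)$ for every single-index policy and every convex classifier. The Gaussian design of size $md$ does so for every classifier that accepts on a union of $m$ closed convex sets.
\end{theorem}

The number $d$ comes from convex geometry. Let $K$ be an agent's unit ball, and let $z_N(w)$ be the point of $K$ that is furthest in direction $w$. This point determines the response to every policy with index $w$. For a test function $\varphi$ and a point $a$ near the origin, consider
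\begin{equation}\label{eq:J}
J_a(N)=\int_{\Sph^{d-1}}\frac{\varphi(z_N(w))}{\big(w\cdot(z_N(w)-a)\big)^{d}}\,dw .
\end{equation}
This is a weighted volume of the polar body of $K-a$. Volume is a polynomial of degree $d$ in the support function, and the support function of the polar body is affine in the indicator of $K$. Hence $d$ probes determine $\E J_a$. Varying $a$ then separates the directions $w$.

For the converse we give the DM more power. In a \emph{$k$-experiment}, it chooses for each agent an arbitrary policy and an arbitrary menu of at most $k$ moves, using all earlier observations.

\begin{theorem}[Necessity]\label{thm:nonid}
Fix $\kappa>1$.
\begin{enumerate}
\item[(a)] Let $\pi$ be any single-index policy whose link is not constant on $[0,\infty)$. There are two populations with matrix costs of distortion at most $\kappa$ that have different acceptance rates under $\pi$, but generate identically distributed data in every $(d-1)$-experiment.
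\item[(b)] Let $\pi(z)=\one[\max_{i\le m}w_i\cdot z\ge1]$, where the $w_i$ are pairwise nonparallel unit vectors. There are two populations of distortion at most $\kappa$ that have different acceptance rates under $\pi$, but generate identically distributed data in every $(md-1)$-experiment.
\end{enumerate}
\end{theorem}

Thus no amount of data or policy experimentation replaces one missing recommendation. Since $m$ is arbitrary, part (b) also shows that no fixed $k$ identifies the law of $N$. Theorem~\ref{thm:id} therefore cannot be obtained by first recovering the cost distribution.

\subsection{Learning Matrix-Valued Costs}

For matrix costs the cost distribution can be recovered. Although $\Lambda$ has $d(d+1)/2$ entries, the required menu size is again $d$.

\begin{theorem}[Matrix costs]\label{thm:matrix}
Suppose that Assumption~\ref{as:log} holds and agents have matrix costs.
\begin{enumerate}
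\item[(a)] The Gaussian design of size $d$ identifies the law of $\Lambda$ and the value of every target policy.
\item[(b)] Let $q=2$ and $\lambda_0I\preceq\Lambda\preceq\lambda_1I$ for known $\lambda_0,\lambda_1>0$. There is one design with $d$ recommendations that has the following property. Whenever $\pi$ and $\mu$ are $C^\infty$ and $\nabla^2\pi\preceq\lambda I$ for some $\lambda<2\lambda_0$, the logs of $n$ agents give an unbiased estimator of $V(\pi)$ with variance $O(1/n)$, uniformly over populations.
\end{enumerate}
\end{theorem}

\section{Signed-Menu Estimator}\label{sec:est}

We return to nonparametric costs and estimate the value of a linear classifier $\pi(z)=\one[w\cdot z\ge b]$ with $b>0$. Rescaling the features, we take $b=1$. Call $N$ \emph{$\kappa$-smooth} if, for some $\alpha>0$ that may depend on the agent, both $N^2-\alpha|\cdot|^2$ and $\kappa\alpha|\cdot|^2-N^2$ are convex. For matrix costs this says that $\Lambda$ has condition number at most $\kappa$.

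Let $f$ be the restriction of $N^2$ to the decision boundary $H=\{v:w\cdot v=1\}$. Write $v^*$ for its minimizer and $M=f(v^*)$. The agent is accepted under $\pi$ if and only if $M<1$. Smoothness gives $\alpha|z|^2\le N(z)^2\le\kappa\alpha|z|^2$, and therefore $\alpha\le M$ and $|v^*-w|<\sqrt\kappa$.

\textbf{Menus.} Take a cube $Q\subset H$ of side $4\sqrt\kappa$, centered within distance $1$ of $w$. Its interior contains $v^*$. Divide it into cubes of side $h$, and divide each of these into $(d-1)!$ simplices according to the order of the coordinates. Choose the center so that no vertex is orthogonal to $\nabla\pi_0(0)$. Let $\Sigma$ consist of the simplices, of all dimensions, that are not contained in the boundary of $Q$. We identify a simplex $\sigma$ with its set of at most $d$ vertices and give it the sign $\epsilon_\sigma=(-1)^{d-|\sigma|}$.

The next lemma says that, for each individual agent, the signed sum of the best points of these small menus approximates the best point of the whole boundary.

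\begin{lemma}[From local to global choice]\label{lem:euler}
Let $N$ be $\kappa$-smooth. Let $\prec$ be a total order on the vertices such that $u\prec v$ implies $f(u)\le f(v)+\alpha h^2$. Let $v_\sigma$ be the first vertex of $\sigma$, and put $I(v)=\sum_{\sigma\in\Sigma:\,v_\sigma=v}\epsilon_\sigma$. There is a constant $B=B(d,\kappa)$ such that
\[
\sum_vI(v)=1,\qquad\sum_v|I(v)|\le B,
\]
and $I(v)\ne0$ implies $f(v)\le M(1+Bh^2)$ and $|v-v^*|\le Bh$.
\end{lemma}

\textbf{Estimator.} Suppose first that $\mu=0$. For applicant $i$, draw $\sigma_i$ uniformly from $\Sigma$ and, upon rejection, probe its vertices. Let $S_i$ indicate that the agent stays. Define
\begin{equation}\label{eq:est}
\hat V=\frac{|\Sigma|}{n}\sum_{i=1}^n\epsilon_{\sigma_i}\hat Y_i,
\qquad
\hat Y_i=\frac{1-T_i^b}{1-p_0}\Big(S_i+(1-S_i)\frac{T_i}{\pi_0(z_i)}\Big)Y_i .
\end{equation}
Every weight is known to the DM.

We also allow noise in the logs. With a known probability $\eta\in[0,1)$, independently of their type, a rejected agent chooses uniformly among staying and the recommended moves. The estimand remains \eqref{eq:value}.

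\begin{theorem}[Minimax rate]\label{thm:rate}
Let Assumption~\ref{as:log} hold and $\mu=0$. Fix $\kappa>1$, $\bar m\ge1$ and $k\ge d$. Let $\mathcal P$ be the class of populations in which $N$ is $\kappa$-smooth and $M$ has a density bounded by $\bar m$. There are $c,C>0$, depending only on $d,k,\kappa,\bar m,p_0,\eta$, such that:
\begin{enumerate}
\item[(a)] With $h\asymp n^{-1/(2d+2)}$, the estimator \eqref{eq:est}, corrected for noise as in Appendix~\ref{app:upper} if $\eta>0$, satisfies $\sup_{\mathcal P}\E|\hat V-V(\pi)|\le Cn^{-1/(d+1)}$.
\item[(b)] For every $k$-experiment with $n$ agents and every estimator $\tilde V$,
\[
\sup_{\mathcal P}\E|\tilde V-V(\pi)|\ \ge\
\begin{cases}c\,n^{-1/(d+1)}&\text{if }\eta>0,\\ c\,n^{-2/(d+1)}&\text{if }\eta=0.\end{cases}
\]
\end{enumerate}
\end{theorem}

With any positive noise level, a DM who keeps its policy and gives $d$ nonadaptive recommendations attains the same rate as one who experiments freely with menus of any fixed size. The construction also handles outcomes that depend on where the agent moves, at a rate that we do not claim is optimal.

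\begin{proposition}[Outcomes that depend on the move]\label{prop:mu}
In the setting of Theorem~\ref{thm:rate} with $\eta=0$, replace $\mu=0$ by the condition that $\mu(\cdot,1)$ is Lipschitz. Then $d$ recommendations under $\pi_0$ suffice to estimate $V(\pi)$ with expected error $O\big((\log^2n/n)^{1/(2d+4)}\big)$, uniformly over $\mathcal P$.
\end{proposition}

\section{Examples}

Two exact calculations illustrate the role of the menu size. In both, the target is $\one[w\cdot z\ge1]$. An agent with matrix $\Lambda$ is accepted if and only if $w^\top\Lambda^{-1}w>1$.

\textbf{Disclosing too little.} Let $d=2$ and let $\Theta$ be uniform on the circle. Consider the populations
\[
\Lambda=\Big(1+\frac12\cos\Theta\Big)I
\qquad\text{and}\qquad
\Lambda'=I+\frac12\begin{pmatrix}\cos\Theta&\sin\Theta\\ \sin\Theta&-\cos\Theta\end{pmatrix}.
\]
In the first, agents differ by a scalar sensitivity. In the second, they differ in which direction is cheap. The cost of any one move has the same law in both, so single recommendations cannot tell them apart. The first acceptance rate is $\Pr(\cos\Theta<0)=1/2$. The second is $\Pr(\cos\Theta<1/2)=2/3$, because $w^\top\Lambda'^{-1}w$ is distributed as $\frac43(1-\frac12\cos\Theta)$. A scalar model can therefore fit such logs perfectly and still predict the wrong response.

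\textbf{Disclosing everything.} Suppose the DM publishes a logistic policy $\pi_0$ whose index $w_0$ is not parallel to $w$. Choose a unit vector $u\perp w_0$ with $u\cdot w\ne0$, and consider the two homogeneous populations $\Lambda^{-1}=I\pm\frac12uu^\top$. The response to $\pi_0$ depends only on $\Lambda^{-1}w_0=w_0$, so it is the same in both. Their acceptance rates under the target are $1$ and $0$. Full disclosure thus fails where $d$ recommendations succeed, even when the original features are observed.

\section{Related Work}

\textbf{Strategic OPE and recourse.} The interaction, and the idea of designing disclosure to make OPE possible, are due to \citet{vo2026ope}, building on \citet{tsirtsis2020} and \citet{vo2026arex}. Their model has finitely many feature values and permits any known base cost. Ours has continuous features and unknown base costs, but requires homogeneity. \citet{bong2026} estimates responses to an eligibility rule under isotropic quadratic costs, and notes that bounds learned under one rule need not transfer to another.

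\textbf{Learning with unknown costs.} Agent-specific convex costs that are homogeneous of degree greater than one were used by \citet{dong2018}, whose learner deploys a new classifier in each round. Repeated deployment also underlies \citet{perdomo2020} and \citet{munro2025}. \citet{rosenfeld2024} deploy once and optimize against an uncertainty set of costs. We obtain point identification without deploying any new policy.

\textbf{Choice from small menus.} For unrestricted random utility on a finite set, the menu size needed to approximate choices from large menus grows like the square root of the number of alternatives \citep{chierichetti2024}. In our setting, convexity gives an exact finite threshold for a continuum of alternatives. Theorem~\ref{thm:matrix}(a) is an argument of Cram\'er--Wold type, as is usual for random coefficients.

\textbf{Geometric tools.} The integral formula for the volume of a polar body about a moving center is classical \citep[see][]{meyer1998}, and \eqref{eq:J} is a weighted version. Lemma~\ref{lem:cayley} is a known identity for Riesz distributions \citep[Chapter~VII]{faraut1994}. The numbers $I(v)$ are a form of the critical-point index of \citet{banchoff1967}, and \citet{naiman1992} used simplicial complexes to shorten inclusion--exclusion formulas. The closest geometric result we know is that of \citet{lachieze2018}: third-order marginals determine the mean Euler characteristic of a regular planar random set. Applied to the decision boundary, this is the idea behind Lemma~\ref{lem:euler} for $d=3$. Lattice formulas of this kind can fail at corners, which is why Theorem~\ref{thm:id} needs a different proof.

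\section{Conclusion and Discussion}

Local disclosure under one policy determines the response to the publication of another, without a parametric model of costs. For single-index policies and convex classifiers, it takes exactly one recommendation per modifiable feature.

Several questions remain open. For nonsmooth norms we prove identification but no rate. With noiseless choices, the exponents in Theorem~\ref{thm:rate} differ by a factor of two. The design in Section~\ref{sec:est} uses the target classifier, unlike those in Theorems~\ref{thm:id} and~\ref{thm:matrix}, and we do not know the optimal rate when the target is chosen after logging. Finally, as in earlier work on local disclosure, logged agents are assumed to choose only among the options shown to them.

\begin{thebibliography}{99}
\bibitem[Banchoff(1967)]{banchoff1967} T.~Banchoff. Critical points and curvature for embedded polyhedra. \emph{J. Differential Geometry}, 1, 1967.
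\bibitem[Bong(2026)]{bong2026} S.~Bong. Strategic causal policy learning with manipulable eligibility. arXiv:2611.14572, 2026.
\bibitem[Chierichetti et~al.(2024)]{chierichetti2024} F.~Chierichetti, M.~Giacchini, R.~Kumar, A.~Panconesi, and A.~Tomkins. Tight bounds for learning RUMs from small slates. \emph{NeurIPS}, 2024.
\bibitem[Dong et~al.(2018)]{dong2018} J.~Dong, A.~Roth, Z.~Schutzman, B.~Waggoner, and Z.~S. Wu. Strategic classification from revealed preferences. \emph{EC}, 2018.
\bibitem[Faraut and Kor\'anyi(1994)]{faraut1994} J.~Faraut and A.~Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.
\bibitem[Hardt et~al.(2016)]{hardt2016} M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters. Strategic classification. \emph{ITCS}, 2016.
\bibitem[Huang et~al.(2016)]{huang2016} Y.~Huang, E.~Lutwak, D.~Yang, and G.~Zhang. Geometric measures in the dual Brunn--Minkowski theory and their associated Minkowski problems. \emph{Acta Mathematica}, 216, 2016.
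\bibitem[Lachi\`eze-Rey(2018)]{lachieze2018} R.~Lachi\`eze-Rey. Bicovariograms and Euler characteristic of regular sets. \emph{Mathematische Nachrichten}, 291, 2018. arXiv:1510.00501.
\bibitem[Meyer and Werner(1998)]{meyer1998} M.~Meyer and E.~Werner. The Santal\'o-regions of a convex body. \emph{Trans. Amer. Math. Soc.}, 350, 1998.
\bibitem[Munro(2025)]{munro2025} E.~Munro. Treatment allocation with strategic agents. \emph{Management Science}, 71, 2025.
\bibitem[Naiman and Wynn(1992)]{naiman1992} D.~Q. Naiman and H.~P. Wynn. Inclusion-exclusion-Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics. \emph{Annals of Statistics}, 20, 1992.
\bibitem[Perdomo et~al.(2020)]{perdomo2020} J.~Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. \emph{ICML}, 2020.
\bibitem[Rosenfeld and Rosenfeld(2024)]{rosenfeld2024} E.~Rosenfeld and N.~Rosenfeld. One-shot strategic classification under unknown costs. \emph{ICML}, 2024.
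\bibitem[Schneider(2014)]{schneider2014} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd edition. Cambridge University Press, 2014.
\bibitem[Tsirtsis and Gomez-Rodriguez(2020)]{tsirtsis2020} S.~Tsirtsis and M.~Gomez-Rodriguez. Decisions, counterfactual explanations and strategic behavior. \emph{NeurIPS}, 2020.
\bibitem[van den Dries(1998)]{dries1998} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem[Vo et~al.(2026a)]{vo2026ope} K.~Q.~H. Vo, A.~G. Reddy, J.~Rodemann, S.~L. Chau, and K.~Muandet. Off-policy evaluation with strategic agents via local disclosure. \emph{ICML}, 2026. arXiv:2606.07308.
\bibitem[Vo et~al.(2026b)]{vo2026arex} K.~Q.~H. Vo, S.~L. Chau, M.~Kato, Y.~Wang, and K.~Muandet. Explanation design in strategic learning: Sufficient explanations that induce non-harmful responses. \emph{AISTATS}, 2026.
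\end{thebibliography}

\appendix

\section{Summary of Notation}

\begin{center}
\begin{tabular}{rl}
\toprule
$d$, $k$, $n$ & Numbers of features, recommendations and agents\\
$N$, $K$ & An agent's norm and its unit ball\\
$\pi_0$, $\pi$ & Logging and target policies\\
$R(y)$ & The recommendation that probes $y$\\
$z_N(w)$ & The maximizer of $w\cdot z$ over $K$\\
$z_C$ & The shortest among the minimizers of $N$ on a convex set $C$\\
$v^*$, $M$ & Minimizer and minimum of $N^2$ on $\{w\cdot v=1\}$\\
$\Sigma$, $\epsilon_\sigma$ & The menus of Section~\ref{sec:est} and their signs\\
\bottomrule
\end{tabular}
\end{center}

\section{Additional Discussion}

\paragraph{The cost model.} Some assumption must connect small moves to large ones. Under a fixed $\pi_0$, a move whose cost exceeds its gain is never taken, so the logs cannot show how expensive it is. Homogeneity provides this connection. The condition $q>1$ is needed for the same reason. If $q=1$ and $\pi_0$ is Lipschitz, all agents with sufficiently large norms stay on every menu, although they may respond differently to a threshold classifier.

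\paragraph{Base features and outcomes.} The population may depend arbitrarily on the observed base features. Our classes of targets are invariant under translation, so the identification results apply conditionally and can then be averaged. Knowledge of $\mu$ is not used to identify the law of $z^*$. When outcome noise is exogenous, as in \citet{vo2026ope}, the value is therefore identified as soon as the outcome regression is identified at the points agents reach.

\section{What the Logs Reveal}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Since $N(y)=N(-y)$, we may assume $\nabla\pi_0(0)\cdot y>0$. The continuous function $s\mapsto(\pi_0(sy)-p_0)/s^q$ tends to $\infty$ as $s\downarrow0$ and to $0$ as $s\to\infty$. Let $s>0$ be the smallest point at which it equals $1$, and put $R(y)=sy$. The utility of $R(y)$ minus that of staying is $s^q(1-N(y)^q)$.
\end{proof}

Note that $\pi_0(R(y))>p_0$, so all inverse propensity weights below are bounded.

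We will need asymmetric norms in the proofs. A \emph{gauge} is a convex, positively homogeneous function $N:\R^d\to\R$ that is positive away from $0$. We equip gauges with the topology of locally uniform convergence and define distortion as before. A finite signed Borel measure $\nu$ on gauges is \emph{$k$-null} if its image under $N\mapsto(N(y_1),\dots,N(y_k))$ is zero for all $y_1,\dots,y_k$. For $k=0$ this means that its total mass is zero.

\begin{lemma}\label{lem:null}
Suppose populations $P$ and $P'$ give the same distribution of logs under the Gaussian design of size $k$. For each $\zeta\in\{1,\xi_0,\xi_1\}$, the measure
\[
\nu_\zeta(A)=\E_P[\zeta\one_A(N)]-\E_{P'}[\zeta\one_A(N)]
\]
is $k$-null.
\end{lemma}

\begin{proof}
The first decision and the probes $y=(y_1,\dots,y_k)$ are independent of the type. Let $S=\one[N(y_j)\ge1\ \forall j]$. Rejected agents who stay reveal $\xi_0$, so the logs determine $\E[S\mid y]$ and $\E[\xi_0S\mid y]$. Agents accepted at once determine $\E\xi_1$. Among rejected agents,
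\[
\E\big[(1-S)\,T\,(Y-\mu(z,1))/\pi_0(z)\mid y\big]=\E[\xi_1(1-S)\mid y].
\]
Hence $\nu_\zeta\{N(y_j)\ge1\ \forall j\}=0$ for almost every $y$.

Pass to polar coordinates. For almost every tuple of unit vectors $(u_j)$, we have $\nu_\zeta\{N(u_j)\ge t_j\ \forall j\}=0$ for almost every $t\in(0,\infty)^k$. Approaching any $t$ from below extends this to all $t$, so the image of $\nu_\zeta$ under $(N(u_j))_j$ is zero. For bounded continuous $\Phi$, the integral $\int\Phi(N(u_1),\dots,N(u_k))\,d\nu_\zeta$ is continuous in $(u_j)$. It therefore vanishes for all tuples of unit vectors. Homogeneity completes the proof.
\end{proof}

\section{Identification with \texorpdfstring{$d$}{d} Recommendations}

Write $\Sph=\Sph^{d-1}$. For a convex body $L$ with $0$ in its interior, let $h_L$ be its support function, $\varrho_L$ its radial function, $S_L$ its surface area measure on $\Sph$, and $L^\circ$ its polar. We use four standard facts \citep{schneider2014}; for the third, see also \citet{huang2016}.
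\begin{enumerate}
\item[(F1)] If $h_L$ is smooth on $\Sph$, then $S_L$ has density $\det(\nabla^2_{\Sph}h_L+h_LI_{d-1})$.
\item[(F2)] The measure $S_L$ is weakly continuous under uniform convergence of $h_L$. Its mass is the surface area of $L$, which is monotone under inclusion.
\item[(F3)] For almost every $w\in\Sph$, the body $L$ has a unique outer unit normal $n_L(w)$ at $\varrho_L(w)w$. For bounded measurable $F$,
\[
\int_{\Sph}F\,h_L\,dS_L=\int_{\Sph}F(n_L(w))\,\varrho_L(w)^d\,dw.
\]
\item[(F4)] $h_{L^\circ}=1/\varrho_L$ and $\varrho_{L^\circ}=1/h_L$.
\end{enumerate}

Call a gauge \emph{strict} if its unit ball $K$ is strictly convex. For strict gauges, $z_N(w)=\argmax_{z\in K}w\cdot z$ is unique and continuous in $(N,w)$. The sum of a gauge and a positive multiple of $|\cdot|$ is strict. A measure has \emph{bounded distortion} if it is concentrated on gauges of distortion at most some $\kappa<\infty$.

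\subsection{Linear Objectives}

\begin{proposition}\label{prop:core}
Let $\nu$ be $d$-null, of bounded distortion, and concentrated on strict gauges. For every $w\ne0$, the image of $\nu$ under $N\mapsto z_N(w)$ is zero.
\end{proposition}

\begin{proof}
Fix a smooth function $\varphi$ supported in $\{r_1\le|z|\le r_2\}$, where $0<r_1<r_2$. Call $N$ \emph{relevant} if $\partial K$ meets the support of $\varphi$. By the distortion bound, a relevant $K$ contains the centered ball of radius $r_1/\kappa$ and lies in the one of radius $\kappa r_2$. Put $r_0=r_1/(2\kappa)$ and fix $|a|\le r_0$. Define $J_a(N)$ by \eqref{eq:J} for relevant $N$, and as $0$ otherwise. We first show that $\int J_a\,d\nu=0$.

\emph{Step 1: two functions that use one probe.} For every gauge and every $u\in\Sph$, define
\begin{align*}
G(u)&=\int_{r_0}^\infty s^{-2}\,\one[N(a+su)>1]\,ds,\\
\Psi(u)&=\int_0^\infty\frac{d}{ds}\Big(\frac{\varphi(a+su)}{s}\Big)\,\one[N(a+su)\le1]\,ds .
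\end{align*}
The function $\varphi$ vanishes near $a$, so the derivative in the second integral is bounded and compactly supported. The set $\{s\ge0:a+su\in K\}$ is empty or an interval, each of whose endpoints is $0$ or corresponds to a point of $\partial K$. Thus $\Psi\equiv0$ if $N$ is not relevant.

If $N$ is relevant, put $\varrho=\varrho_{K-a}\ge r_0$ and $L=(K-a)^\circ$. By (F4),
\[
G(u)=1/\varrho(u)=h_L(u),\qquad \Psi(u)=\varphi\big(a+\varrho(u)u\big)\,h_L(u).
\]
Also $\varrho_L(w)=1/(w\cdot x)$, where $x=z_N(w)-a$. The linear function $p\mapsto p\cdot x$ is at most $1$ on $L$ and equals $1$ at $\varrho_L(w)w$. Hence $u=x/|x|$ is an outer normal of $L$ at that point, and $a+\varrho(u)u=z_N(w)$. By (F3),
\begin{equation}\label{eq:polar}
\int_{\Sph}\Psi\,dS_L=J_a(N).
\end{equation}

\emph{Step 2: $J_a$ is a bounded limit of polynomials of degree $d$.} Let $\theta_\delta$ be smooth probability densities on $SO(d)$ whose supports shrink to the identity as $\delta\to0$. Put
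\[
G_\delta(u)=\int_{SO(d)}G(Ou)\,\theta_\delta(O)\,dO,
\qquad
J_a^\delta(N)=\int_{\Sph}\Psi\,\det\big(\nabla_{\Sph}^2G_\delta+G_\delta I_{d-1}\big)\,du.
\]
Derivatives of $G_\delta$ can be moved onto $\theta_\delta$. So each entry of the matrix is an integral of $G$ against a finite signed measure, which does not depend on $N$ and has variation bounded uniformly in $u$. Expanding the determinant expresses $J_a^\delta$ as a finite sum of integrals, against finite signed measures, of products of $d$ indicators. One indicator comes from $\Psi$, and $d-1$ come from $G$. Each product depends on $N$ through its values at $d$ points. By Fubini's theorem, $\int J_a^\delta\,d\nu=0$.

If $N$ is not relevant, then $J_a^\delta=0=J_a$. If it is relevant, then $G_\delta$ is an average of support functions of rotations of $L$. It is therefore the support function of a convex body $L_\delta$ inside the ball of radius $1/r_0$, and $G_\delta\to h_L$ uniformly. In this case $\Psi$ is continuous and $|\Psi|\le\|\varphi\|_\infty/r_0$. By (F1), (F2) and \eqref{eq:polar},
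\[
J_a^\delta=\int\Psi\,dS_{L_\delta}\longrightarrow J_a,
\qquad |J_a^\delta|\le\|\varphi\|_\infty\,r_0^{-d}\,|\Sph| .
\]
Dominated convergence gives $\int J_a\,d\nu=0$ for all $|a|\le r_0$.

\emph{Step 3: varying the center.} For relevant $N$, put $p=w/h_K(w)$, so that $1/(\kappa r_2)\le|p|\le\kappa/r_1$. Let $\tau$ be the image of the signed measure $\varphi(z_N(w))\,|p|^d\,dw\,\nu(dN)$ under $(w,N)\mapsto p$. It is finite, has compact support, and does not depend on $a$. Since $w\cdot(z_N(w)-a)=(1-a\cdot p)/|p|$ and $|a\cdot p|\le1/2$,
\[
0=\int J_a\,d\nu=\int\frac{\tau(dp)}{(1-a\cdot p)^d}=\sum_{j\ge0}\binom{d+j-1}{j}\int(a\cdot p)^j\,\tau(dp)
\qquad(|a|\le r_0).
\]
Each homogeneous term in $a$ must vanish. Thus all moments of $\tau$ vanish, and $\tau=0$ by the Stone--Weierstrass theorem. Integrating $|p|^{-d}\psi(p/|p|)$ against $\tau$ gives
\[
\int_{\Sph}\psi(w)\int\varphi(z_N(w))\,\nu(dN)\,dw=0
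\]
for every continuous $\psi$. The inner integral is continuous in $w$, so it vanishes for every $w$. Since $\varphi$ was arbitrary and $z_N(w)\neq0$, the proposition follows.
\end{proof}

\subsection{Convex Acceptance Regions}

Let $C$ be a nonempty closed convex set with $0\notin C$. The minimizers of $N$ on $C$ form a compact convex set. Let $z_C$ be its shortest element, and put $Z_C(N)=(z_C,N(z_C))$.

\begin{proposition}\label{prop:convex}
If $\nu$ is $d$-null and of bounded distortion, its image under $Z_C$ is zero.
\end{proposition}

\begin{proof}
Fix a bounded continuous $\Phi$. We must show $\int\Phi(Z_C)\,d\nu=0$. We use the following observation twice: for a fixed gauge $\beta$ and $\lambda>0$, the image of $\nu$ under $N\mapsto\lambda N+\beta$ is again $d$-null and of bounded distortion.

\emph{Step 1: special sets.} Suppose $C=\{z:w\cdot z-\beta(z)\ge1\}$, where $\beta$ is the sum of a nonnegative sublinear function and a positive multiple of $|\cdot|$. For $\lambda>0$, the gauge $N'=\lambda N+\beta$ is strict. Let $v_\lambda$ be its minimizer on $\{w\cdot v=1\}$, and let $g(\lambda)=N'(v_\lambda)$. The point $z_{N'}(w)=v_\lambda/g(\lambda)$ determines $v_\lambda$, $g(\lambda)$ and $N(v_\lambda)$. By Proposition~\ref{prop:core}, every bounded measurable function of these three has $\nu$-integral zero.

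The minimizer $v_\lambda$ is continuous in $\lambda$, so the envelope theorem gives $g'(\lambda)=N(v_\lambda)>0$. Moreover, $g(0+)<1$ because $C\ne\emptyset$, and $g(\lambda)\to\infty$. Let $\lambda^*$ solve $g(\lambda^*)=1$. Then $\lambda^*N(z)\ge w\cdot z-\beta(z)$ for all $z$, with equality exactly on the ray through $v_{\lambda^*}$. It follows that $N(z_C)=1/\lambda^*$ and $z_C=v_{\lambda^*}/(\lambda^*N(v_{\lambda^*}))$. Therefore
\[
\Phi(Z_C)=\lim_{\delta\downarrow0}\frac1\delta\int_0^\infty
\Phi\Big(\frac{v_\lambda}{\lambda N(v_\lambda)},\frac1\lambda\Big)\,
\one[1\le g(\lambda)\le1+\delta]\,N(v_\lambda)\,d\lambda .
\]
For fixed $\lambda$, the integrand is bounded by $\|\Phi\|_\infty(1+\delta)/\lambda$ and has $\nu$-integral zero. For fixed $N$, its absolute value has $\lambda$-integral at most $\delta\|\Phi\|_\infty$. Fubini's theorem and dominated convergence prove the claim for these sets.

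\emph{Step 2: general sets and strict gauges.} Suppose $\nu$ is concentrated on strict gauges, which have unique minimizers on $C$. Let $p_1,p_2,\dots$ be dense in the nonempty set $\{p:p\cdot z\ge1\ \forall z\in C\}$. Define
\[
C_j=\Big\{z:\min_{i\le j}p_i\cdot z-|z|/j\ge1\Big\}.
\]
This has the form in Step 1, with $w=p_1$ and $\beta(z)=\max_{i\le j}(p_1-p_i)\cdot z+|z|/j$. If $z\in C$ and $j>|z|$, then $z/(1-|z|/j)\in C_j$. So $C_j$ is eventually nonempty, and $\limsup_jN(z_{C_j})\le N(z_C)$.

Any limit point $z$ of the bounded sequence $z_{C_j}$ satisfies $p_i\cdot z\ge1$ for all $i$. The segment $[0,z]$ must meet $C$. Otherwise strict separation would give a vector $p$ with $p\cdot x\ge1$ on $C$ and $p\cdot z<1$. Since $N(z)\le N(z_C)$ and the minimizer is unique, we get $z=z_C$. Hence $Z_{C_j}\to Z_C$, and dominated convergence applies.

\emph{Step 3: general gauges.} Step 2 applies to the image of $\nu$ under $N\mapsto N+\delta|\cdot|$. Let $z^\delta$ minimize this gauge on $C$. From
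\[
N(z_C)+\delta|z^\delta|\le N(z^\delta)+\delta|z^\delta|\le N(z_C)+\delta|z_C|
\]
we get $|z^\delta|\le|z_C|$ and $N(z^\delta)\to N(z_C)$. Every limit point is thus a minimizer of $N$ no longer than $z_C$, so $z^\delta\to z_C$. Dominated convergence finishes the proof. This limit also shows that $Z_C$ is measurable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}

Take two populations with the same distribution of logs, and the measures $\nu_\zeta$ of Lemma~\ref{lem:null}. By \eqref{eq:value}, it suffices to show that their images under $N\mapsto z^*$ vanish.

For $\pi(z)=\ell(w\cdot z)$, let $C=\{w\cdot z\ge1\}$. By homogeneity, $z^*=sz_C$, where $s$ is the smallest maximizer of $\ell(s)-s^qN(z_C)^q$ on $[0,\infty)$. For $\pi=\one_C$, we have $z^*=0$ if $C$ is empty or contains $0$. Otherwise $z^*=z_C$ if $N(z_C)<1$, and $z^*=0$ if not. In each nontrivial case $z^*$ is a function of $Z_C$, and Proposition~\ref{prop:convex} applies.

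For a union of $C_1,\dots,C_m$, we may assume that no $C_i$ is empty or contains $0$. Then $z^*$ is a function of $(Z_{C_1},\dots,Z_{C_m})$. We claim that if $\nu$ is $(k+d)$-null and $\Phi$ is bounded and measurable, then $\Phi(Z_C)\,\nu$ is $k$-null. Indeed, if $F$ is a bounded function of the values of $N$ at $k$ points, then $F\nu$ is $d$-null. Proposition~\ref{prop:convex} gives $\int F\,\Phi(Z_C)\,d\nu=0$, as claimed. Applying the claim $m$ times to an $md$-null measure gives $\int\prod_i\Phi_i(Z_{C_i})\,d\nu=0$. The image of $\nu$ under $(Z_{C_i})_{i\le m}$ is therefore zero. \qed

\section{Failure with Fewer Recommendations}

On symmetric $d\times d$ matrices, let $\mathcal D$ be the constant-coefficient differential operator defined by
\[
\mathcal D\,e^{-\tr(\Xi\Lambda)}=\det(\Xi)\,e^{-\tr(\Xi\Lambda)}\qquad\text{for all symmetric }\Xi.
\]

\begin{lemma}\label{lem:invisible}
Let $\phi$ be smooth and compactly supported. For any $z_1,\dots,z_{d-1}$, the image of $\mathcal D\phi(\Lambda)\,d\Lambda$ under $\Lambda\mapsto(z_j^\top\Lambda z_j)_{j<d}$ is zero. In particular, $\int\mathcal D\phi=0$.
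\end{lemma}

\begin{proof}
The Fourier transform of the image at $\omega\in\R^{d-1}$ is $\int e^{i\tr(\Xi\Lambda)}\mathcal D\phi(\Lambda)\,d\Lambda$, with $\Xi=\sum_j\omega_jz_jz_j^\top$. Integration by parts produces the factor $\det\Xi$, which vanishes because $\Xi$ has rank at most $d-1$.
\end{proof}

\begin{lemma}\label{lem:cayley}
There is $c_d>0$ such that, for every smooth compactly supported $\phi$ and every symmetric $\Lambda_0$,
\[
\int_{\Lambda\succeq\Lambda_0}\mathcal D\phi(\Lambda)\,d\Lambda=c_d\int_{\R^{d\times(d-1)}}\phi(\Lambda_0+AA^\top)\,dA .
\]
\end{lemma}

\begin{proof}
By translation, take $\Lambda_0=0$. Both sides define tempered distributions supported in the positive semidefinite cone. Such a distribution is determined by its Laplace transform on $\{\Xi\succ0\}$. The substitution $\Lambda\mapsto\Xi^{-1/2}\Lambda\Xi^{-1/2}$ shows that $\int_{\Lambda\succeq0}e^{-\tr(\Xi\Lambda)}d\Lambda$ is a positive constant times $(\det\Xi)^{-(d+1)/2}$. The transform of the left side is thus a positive constant times $(\det\Xi)^{-(d-1)/2}$. So is the Gaussian integral $\int e^{-\tr(A^\top\Xi A)}dA$.
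\end{proof}

For $\Lambda\succ0$ and a unit vector $w$, let $M_w(\Lambda)=\min_{w\cdot v=1}v^\top\Lambda v$. Then $M_w(\Lambda)\ge t$ if and only if $\Lambda\succeq tww^\top$. If $\phi\ge0$ is supported in the positive definite cone, Lemma~\ref{lem:cayley} gives
\begin{equation}\label{eq:positive}
\int\one[M_w(\Lambda)\ge t]\,\mathcal D\phi(\Lambda)\,d\Lambda=c_d\int\phi(tww^\top+AA^\top)\,dA\ \ge\ 0.
\end{equation}
If $\phi(t_0I)>0$, the inequality is strict for all $t$ near $t_0$, because $t_0(I-ww^\top)$ is positive semidefinite of rank $d-1$.

\begin{proof}[Proof of Theorem~\ref{thm:nonid}]
In both parts, set $\mu=0$, $\xi_0=0$ and $\xi_1=1$. In a $k$-experiment, an agent's record then depends on their type only through the values of $N$ at the offered moves. If two populations differ by a $k$-null measure, the next record has the same law under both, given any history. By induction, so does the entire data set.

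(a) The agent raises the index by the smallest maximizer $s\ge0$ of $\ell(s)-s^qM^{q/2}$, where $M=M_w(\Lambda)$. This maximizer is nonincreasing in $M$, and hence so is the acceptance probability $G(M)=\ell(s)$. We have $G(0+)=\sup\ell$ and, by right-continuity, $G(\infty)=\ell(0)<\sup\ell$. So there is a nonzero finite positive measure $\gamma$ on $(0,\infty)$ with
\[
G(M)=\sup\ell-\int\one[M\ge t]\,\gamma(dt)
\]
for all but countably many $M$. The exceptional matrices form a Lebesgue null set.

Choose $t_0$ in the support of $\gamma$. Choose $\phi\ge0$ with $\phi(t_0I)>0$, supported so close to $t_0I$ that the distortion is at most $\kappa$. By \eqref{eq:positive} and $\int\mathcal D\phi=0$, we have $\int G(M_w(\Lambda))\,\mathcal D\phi(\Lambda)\,d\Lambda<0$. The positive and negative parts of $\mathcal D\phi$ have equal nonzero mass. After normalization, they define two populations with different acceptance rates. Their difference is $(d-1)$-null by Lemma~\ref{lem:invisible}.

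(b) Choose even, $0$-homogeneous functions $\chi_1,\dots,\chi_m$ that are smooth and have disjoint supports in $\R^d\setminus\{0\}$, with $\chi_i=1$ near $w_i$. For matrices $\Lambda_1,\dots,\Lambda_m$ close to $I$, put
\[
N(z)^2=|z|^2+\sum_{i=1}^m\chi_i(z)\,z^\top(\Lambda_i-I)z .
\]
Away from $0$, the Hessian is uniformly close to $2I$. So $N^2$ is convex, and $N$ is a norm of distortion at most $\kappa$. The minimizer of $v^\top\Lambda_iv$ on $\{w_i\cdot v=1\}$ is close to $w_i$, where $N(v)^2=v^\top\Lambda_iv$. It is therefore a local, and hence global, minimizer of $N^2$ on that hyperplane. Thus the agent is rejected under $\pi$ exactly when $M_{w_i}(\Lambda_i)\ge1$ for every $i$.

Take $\phi\ge0$ supported close to $I$ with $\phi(I)>0$, and consider the signed measure $\prod_i\mathcal D\phi(\Lambda_i)\,d\Lambda_i$. It has total mass zero, and by \eqref{eq:positive} it gives positive mass to rejection. Given any $md-1$ points, some $\chi_i$ is nonzero at no more than $d-1$ of them. Integrating first over that $\Lambda_i$ and using Lemma~\ref{lem:invisible} shows that the induced measure on norms is $(md-1)$-null. The normalized positive and negative parts give the two populations.
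\end{proof}

\section{Estimation with Matrix-Valued Costs}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
(a) Every symmetric matrix is $\Xi=\sum_{j\le d}\omega_jo_jo_j^\top$ for an orthonormal basis $(o_j)$. Hence $e^{i\tr(\Xi\Lambda)}=\exp(i\sum_j\omega_jN(o_j)^2)$ depends on $d$ values of $N$. The measures $\nu_\zeta$ of Lemma~\ref{lem:null}, viewed as measures on matrices, have zero Fourier transform and so vanish.

(b) Draw a Haar orthogonal matrix $O$ with columns $o_j$, and independently draw $t$ uniformly from $(0,\lambda_1)^d$. Probe the points $o_j/\sqrt{t_j}$. With $x_j=o_j^\top\Lambda o_j\in[\lambda_0,\lambda_1]$, the indicator of staying is $S=\one[t_j\le x_j\ \forall j]$. We claim that for every real, smooth, compactly supported $F$, there is a bounded weight $W_F(O,t)$ with
\begin{equation}\label{eq:weight}
\E[W_F\,S\mid\Lambda]=F(\Lambda).
\end{equation}
Write $F(\Lambda)=\int\hat F(\Xi)e^{i\tr(\Xi\Lambda)}d\Xi$. In the coordinates $\Xi=O\diag(\omega)O^\top$, Weyl's integration formula reads $d\Xi=c_d'\prod_{j<l}|\omega_j-\omega_l|\,d\omega\,dO$. Thus $F(\Lambda)=\E_O[F_O(x)]$, where
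\[
F_O(x)=c_d'\int_{\R^d}\hat F\big(O\diag(\omega)O^\top\big)\,e^{i\omega\cdot x}\prod_{j<l}|\omega_j-\omega_l|\,d\omega .
\]
The function $F_O$ is real. Since $\hat F$ decays rapidly, each derivative of $F_O$ is bounded uniformly in $O$. Let $\chi$ be smooth, equal to $1$ on $[\lambda_0,\lambda_1]^d$, and zero whenever a coordinate is zero. Put $W_F(O,t)=\lambda_1^d\,\partial_1\cdots\partial_d(\chi F_O)(t)$. Integrating over the box $0\le t\le x$ gives $\E[W_FS\mid O,\Lambda]=F_O(x)$, which proves \eqref{eq:weight}.

For $\Lambda$ in a neighborhood of $\{\lambda_0I\preceq\Lambda\preceq\lambda_1I\}$, the utility $\pi(z)-z^\top\Lambda z$ is strongly concave. By the implicit function theorem, $z^*$ is smooth in $\Lambda$ there. So $V(\pi)=\E[F(\Lambda)+\xi_0F_0(\Lambda)+\xi_1F_1(\Lambda)]$ for known smooth functions $F,F_0,F_1$, which we may take to be compactly supported. The design is independent of the type, so \eqref{eq:weight} gives
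\[
V(\pi)=\E[W_FS]+\E[W_{F_0}\xi_0S]+\E[W_{F_1}]\,\E[\xi_1]-\E[W_{F_1}\xi_1(1-S)].
\]
The constant $\E[W_{F_1}]$ is known. As in the proof of Lemma~\ref{lem:null}, each other expectation is the mean of a bounded function of one logged record. Averaging these functions gives the estimator.
\end{proof}

\section{Analysis of the Signed-Menu Estimator}

\subsection{Proof of Lemma~\ref{lem:euler}}

Put $r=d-1$. Gradients and interiors are taken within $H$. By $\kappa$-smoothness, $\nabla f$ is $2\kappa\alpha$-Lipschitz, and
\begin{equation}\label{eq:sc}
\nabla f(x)\cdot(x-v^*)\ge2\alpha|x-v^*|^2,
\qquad
\alpha|x-v^*|^2\le f(x)-M\le\kappa\alpha|x-v^*|^2 .
\end{equation}
Choose vertex values $\tilde f(v)\in[f(v),f(v)+2\alpha h^2]$ that increase strictly along $\prec$. For example, slightly raise the values $\max_{u\preceq v}f(u)$. Extend $\tilde f$ affinely on each simplex.

\emph{Sublevel sets are star-shaped.} Each $r$-dimensional simplex has diameter $\sqrt r\,h$ and has an edge of length $h$ parallel to each axis. On this simplex, each partial derivative of $\tilde f$ is a difference quotient along such an edge. It differs from the corresponding derivative of $f$, at any point of the simplex, by at most $2\kappa\alpha\sqrt r\,h+2\alpha h$. Hence $|\nabla\tilde f-\nabla f|\le4\kappa\alpha rh$ on the simplex. By \eqref{eq:sc}, $\tilde f$ increases strictly along every ray from $v^*$ once the distance exceeds $2\kappa rh$.

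A point within that distance lies in a simplex whose vertices are within $3\kappa rh$ of $v^*$. At such a point, $\tilde f\le t_0:=M+11\kappa^3r^2\alpha h^2$. So for every $t>t_0$, the set $U_t=\{x\in\operatorname{int}Q:\tilde f(x)<t\}$ is open, contains $v^*$, and is star-shaped about $v^*$.

\emph{Counting cells.} We use the combinatorial Euler characteristic $\mathrm{Eu}$ of semialgebraic sets \citep[Chapter~4]{dries1998}. It is additive over finite disjoint unions and equals $(-1)^j$ on a relatively open convex polyhedron of dimension $j$. If every fiber of a semialgebraic surjection has characteristic $e$, then the characteristic of the domain is $e$ times that of the image.

Radial projection maps $U_t\setminus\{v^*\}$ onto $\Sph^{r-1}$, and its fibers are open intervals. Therefore
\[
\mathrm{Eu}(U_t)=1-\big(1+(-1)^{r-1}\big)=(-1)^r.
\]
On the other hand, the relative interiors of the simplices in $\Sigma$ partition $\operatorname{int}Q$. The set $U_t$ meets the relative interior of $\sigma$ exactly when $\tilde f(v_\sigma)<t$. The intersection is then a relatively open convex polyhedron of dimension $|\sigma|-1$. Additivity gives
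\[
\sum_{v:\,\tilde f(v)<t}I(v)=\sum_{\sigma\in\Sigma}\epsilon_\sigma\,\one[\tilde f(v_\sigma)<t]=1
\qquad\text{for all }t>t_0 .
\]
Taking $t$ large gives $\sum_vI(v)=1$. Since the vertex values are distinct, it also follows that $I(v)=0$ whenever $\tilde f(v)>t_0$.

Every remaining vertex has $f(v)\le t_0$. The inequality $\alpha\le M$ and \eqref{eq:sc} give the two stated bounds on such a vertex. Finally, the number of simplices with a vertex within $\sqrt{11\kappa^3}\,rh$ of $v^*$ is bounded in terms of $d$ and $\kappa$. This bounds $\sum_v|I(v)|$. \qed

\subsection{Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
First let $\eta=0$. By Lemma~\ref{lem:probe},
\[
\E[\hat Y\mid N,\xi_0,\xi_1,\sigma]=\xi_0+(\xi_1-\xi_0)\,\one\big[\min_{v\in\sigma}f(v)<1\big].
\]
Order the vertices by $f$. Since $\sum_\sigma\epsilon_\sigma=\sum_vI(v)=1$,
\[
\E\hat V=\E\Big[\xi_0+(\xi_1-\xi_0)\sum_vI(v)\,\one[f(v)<1]\Big].
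\]
The value $V(\pi)$ is the same expression with $\one[M<1]$ in place of the sum. By Lemma~\ref{lem:euler}, the sum is $0$ if $M\ge1$ and is $1$ if $M(1+Bh^2)<1$. The remaining event has probability at most $\bar mBh^2$, and on it the sum is at most $B$ in absolute value. The bias is therefore $O(h^2)$.

We have $|\hat Y_i|\le1/(p_0(1-p_0))$ and $|\Sigma|=O(h^{1-d})$. The standard deviation is thus $O(h^{1-d}n^{-1/2})$. For $h\asymp n^{-1/(2d+2)}$, both errors are $O(n^{-1/(d+1)})$.

If $\eta>0$, the mean of $\hat V$ is $1-\eta$ times its noiseless mean, plus
\[
\eta\sum_{\sigma\in\Sigma}\epsilon_\sigma\,\frac{\E\xi_0+|\sigma|\,\E\xi_1}{|\sigma|+1}.
\]
Compute $\hat V$ on half of the applicants, and give empty menus to the other half. The first decision is randomized, so the second half estimates $\E\xi_0$ and $\E\xi_1$ with error $O(n^{-1/2})$. Subtract the resulting estimate of the displayed term from $\hat V$, and divide by $1-\eta$. The added error is $O(|\Sigma|n^{-1/2})$, which has the same order as before.
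\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mu}]
Apply \eqref{eq:est} to the residuals $Y-\mu(z,T)$ on half of the sample. Apart from the known constant $\mu(0,0)$, it remains to estimate $\E[\varphi(v^*)\one[M<1]]$, where $\varphi=\mu(\cdot,1)-\mu(0,0)$.

Let $t_i=e^{-i\delta}$ for $i\in\mathbb Z$, where $\delta$ is a small constant multiple of $h^2$. Order the vertices by the bin $[t_{i+1},t_i)$ containing $f(v)$, lowest first, and break ties by a fixed enumeration. Since $f=O(\alpha)$ on $Q$, this order satisfies the hypothesis of Lemma~\ref{lem:euler}. Let $J$ be the least integer with $t_J\le h$, and put
\[
A=\sum_{\sigma\in\Sigma}\epsilon_\sigma\,\varphi(v_\sigma)\,\one[t_J\le f(v_\sigma)<1].
\]
By the lemma, $A$ is bounded. It equals $\varphi(v^*)\one[M<1]+O(h)$ unless $M<t_J$ or $(1+Bh^2)^{-1}\le M<1$. These events have probability $O(h)$, so $\E A$ is within $O(h)$ of the desired quantity.

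For $v\in\sigma$, the event $\{v_\sigma=v,\ t_{i+1}\le f(v)<t_i\}$ requires $f\ge t_i$ at the vertices of $\sigma$ enumerated before $v$, and $f\ge t_{i+1}$ at those enumerated after it. Its indicator is therefore the difference of two indicators of the form $\one[f(u)\ge t_u\ \forall u\in\sigma]$, with $t_v=t_{i+1}$ and $t_v=t_i$. Each is the indicator of staying when the points $u/\sqrt{t_u}$ are probed.

Thus $A$ is a known linear combination of $O(J|\Sigma|)=O(h^{-d-1}\log(1/h))$ indicators of staying, with bounded coefficients. Sampling one of them uniformly for each agent estimates $\E A$ with error $O(h^{-d-1}\log(1/h)\,n^{-1/2})$. Take $h\asymp(\log^2n/n)^{1/(2d+4)}$.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
We give each marginal agent a small discount near their own cheapest direction, where the DM is unlikely to look. Rotate so that $w=e_d$, and write $z=(z',z_d)$. Fix a smooth $\psi:\R^{d-1}\to[0,1]$ supported in the unit ball, with $\psi(0)=1$. For $|a|\le1$ and $0<h\le1$, define
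\[
Q_a(z)=z_d^2+|z'-z_da|^2,
\qquad
\Delta_a(z)=h^2z_d^2\,\psi\Big(\frac{z'/z_d-a}{h}\Big),
\]
with $\Delta_a=0$ when $z_d=0$. The function $\Delta_a$ is even, $2$-homogeneous, and smooth away from $0$. It is supported in $\{|z'|\le2|z_d|\}$, and its Hessian is bounded independently of $a$ and $h$. Also, the Hessian of $Q_a$ tends to $2I$ as $a\to0$. So there are $a_0,\gamma\in(0,1)$, depending only on $d$ and $\kappa$, such that $\lambda Q_a$ and $\lambda Q_a-\gamma\Delta_a$ are squares of $\kappa$-smooth norms whenever $|a|\le a_0$ and $\lambda\in[1,2]$.

Draw $a$ uniformly from the ball of radius $a_0$, and independently draw $\lambda$ uniformly from $[1,2]$. Set $\xi_0=0$ and $\xi_1=1$. Define two populations by
\[
P_0:\ N^2=\lambda Q_a,
\qquad
P_1:\ N^2=\lambda Q_a-\gamma\,\one[\lambda<1+\gamma h^2]\,\Delta_a .
\]
In both, $v^*=(a,1)$. Under $P_0$ we have $M=\lambda$. Under $P_1$, the values of $M$ in $[1,1+\gamma h^2)$ are shifted down by $\gamma h^2$. Both densities of $M$ are at most $1$, so both populations belong to $\mathcal P$. Their values are $0$ and $\gamma h^2$.

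Couple the populations through $(a,\lambda)$, and fix a menu $z_1,\dots,z_k$. The two costs can differ on the menu only if $\lambda<1+\gamma h^2$ and $a$ lies within $h$ of one of the points $z_j'/z_{j,d}$. Whatever acceptance probabilities are offered, the two choice distributions are therefore within total variation distance
\[
\varepsilon=k\gamma h^2(h/a_0)^{d-1}=O(h^{d+1}).
\]
The first decision has the same law under both populations. Given the choice, so do the final decision and the outcome.

If $\eta=0$, coupling one round at a time bounds the total variation distance between the complete data sets by $n\varepsilon$. This is at most $1/2$ when $h$ is a small multiple of $n^{-1/(d+1)}$.

If $\eta>0$, every option is chosen with probability at least $\eta/(k+1)$. Given any history, the Kullback--Leibler divergence of the next record is at most its $\chi^2$ divergence, which is at most $4(k+1)\varepsilon^2/\eta$. By the chain rule and Pinsker's inequality, the total variation distance is at most $1/2$ when $h$ is a small multiple of $n^{-1/(2d+2)}$.

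In either case, the two data distributions share mass at least $1/2$. Since $|\tilde V|+|\tilde V-\gamma h^2|\ge\gamma h^2$, the expected error is at least $\gamma h^2/4$ under one of the populations. Substituting the two choices of $h$ proves the result.
\end{proof}

\end{document}
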